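# A short proof that the iteration-complexity bound of the MTY predictor-corrector algorithm is tight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mut and Terlaky showed that for every $\epsilon>0$ the Mizuno-Todd-Ye predictor-corrector algorithm, with small constant neighborhood parameters, can need $\Omega(n^{1/2-\epsilon}\log\frac{\mu_1}{\mu_0})$ iterations to reduce the barrier parameter from $\mu_1$ to $\mu_0$ on a problem with $n$ inequalities. We give a short, elementary proof. The example is the Klee-Minty cube with a single redundant inequality, repeated many times, and the analysis needs only a telescoping sum and the formula for the duality gap. If the feasible set need not be a cube, the same idea removes the $\epsilon$: for any prescribed ratio $16\le\frac{\mu_1}{\mu_0}\le\exp(\sqrt n)$, some problem in two variables needs $\Omega(\sqrt n\log\frac{\mu_1}{\mu_0})$ iterations. Both bounds hold for every feasible method that moves along line segments on which all complementarity products stay within a factor two of their mean.

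## 1 Introduction

The polynomial interior-point methods (IPMs) that grew out of Karmarkar's work [7] include adaptive-step methods, such as the Mizuno-Todd-Ye (MTY) predictor-corrector algorithm [10]. On a linear optimization (LO) problem with $n$ inequalities, this algorithm reduces the barrier parameter from $\mu_1$ to $\mu_0$ in $\mathcal O(\sqrt n\log\frac{\mu_1}{\mu_0})$ iterations. Its steps can be much longer than this bound assumes, so it is natural to ask whether the factor $\sqrt n$ is ever needed.

Lower bounds of order $n^{1/3}$ were found by Sonnevend, Stoer and Zhao [14] for a variant of the algorithm, and by Todd and Ye [16] for long-step methods. Deza, Nematollahi, Peyghami and Terlaky [4] used repeated redundant inequalities to lead the central path past every vertex of the Klee-Minty (KM) cube [9]. Nematollahi and Terlaky [12] achieved this in dimension $m$ with $n=\mathcal O(m2^{2m})$ inequalities.

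Mut and Terlaky [11, Theorem 6.1] then proved the lower bound $\Omega(n^{1/2-\epsilon}\log\frac{\mu_1}{\mu_0})$, with $\frac{\mu_1}{\mu_0}=\mathcal O(m2^{2m})$ and constant neighborhood parameters $\beta_0<\beta_1\le\frac1{400}$. They start from the description of the central path in [12] and count steps in a neighborhood of width $\mathcal O(1/m)$. They convert this count into a bound on Sonnevend's curvature integral, add blocks that keep the integrand away from zero, and convert back. Both conversions rest on the estimates of Stoer and Zhao [15].

We prove their theorem without locating the central path and without curvature. We keep their cube and objective, but choose a different redundant inequality $w(y)\ge0$. On the cube, the linear function $w$ lies below the parabola $2y_m-y_m^2$, with equality at every vertex. Repeating the inequality forces $w$ to be close to the parabola whenever the algorithm passes the height $y_m$ of a vertex. A line that stays below a concave parabola cannot be close to it at three well-separated points, so every step is short. Sections 2–5 contain the whole proof. Section 6 is a supplement that obtains the exact order $\sqrt n$ in the plane.

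Several ingredients have precedents. Repeating constraints and counting line segments come from [4, 11, 12]. Segment counting is developed further in [1, 2], and Kaul and Végh [8] reprove the exponential bound of [1] by comparing chords with the graph of the square root. In their example $\log\frac{\mu_1}{\mu_0}$ is itself exponential, so it does not address the factor $\sqrt n$. Gärtner et al. [6] showed that the KM cube has a planar shadow with $2^m$ vertices. Bach et al. [3] use deformed cubes whose vertices project onto a parabola to prove lower bounds for active-set methods. For $\rho=\frac12$, identity (5) below is a form of the sawtooth expansion of $t^2$ used by Yarotsky [17], and we claim no novelty for it. Polygons appear as hard examples for IPMs in [5, 13]. Our contribution is the use of the parabola to control a whole neighborhood of the central path.

We now fix notation. For an $m\times n$ matrix $A$ of rank $m$, consider the pair

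$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: s(y):=c-A^Ty\ge0\}.\tag{1}$$

A *point* is a feasible triple $(x,y,s)$ with $x>0$ and $s=s(y)>0$. Its barrier parameter is $\mu=x^Ts/n$, and we put $\xi=xs/\mu$. Products and square roots of vectors are componentwise, $e$ is the all-one vector, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. If $Ax=b$, then for every $v\in\mathbb R^m$ we have the duality gap formula

$$x^Ts(v)=c^Tx-b^Tv.\tag{2}$$

## 2 The MTY algorithm and neighborhoods of the central path

Let $\mathcal N(\beta)$ be the set of points with $\|\xi-e\|\le\beta$. Throughout, the parameters of the algorithm satisfy

$$0<\beta_0<\beta_1,\qquad \beta_0+\beta_1\le\tfrac12 .$$

This includes the range considered in [11, Theorem 6.1].

An iteration starts at a point of $\mathcal N(\beta_0)$. The *predictor* moves along the solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-xs .$$

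A step of length $\theta<1$ changes $\mu$ to $(1-\theta)\mu$ and $\xi$ to $\xi(\theta)=\xi+\frac{\theta^2}{1-\theta}\frac{\Delta x\Delta s}{\mu}$. The step is as long as possible subject to $\|\xi(\theta)-e\|\le\beta_1$ in [10], and subject to $\|\xi(\theta)-\xi\|\le\beta_1$ in [15]. The *corrector* then returns to $\mathcal N(\beta_0)$ without changing $\mu$. It will not matter how it does so. As in [11], "the MTY algorithm" means either version.

Our lower bounds hold in the larger neighborhood

$$\mathcal B=\{\text{points with }\ \mu/2\le x_is_i\le2\mu\ \text{ for all } i\}.$$

**Proposition 2.1.** *If the MTY algorithm reduces the barrier parameter from $\mu_1$ to at most $\mu_0\in(0,\mu_1)$ in $N$ predictor steps, then $\mathcal B$ contains a polygonal path with at most $2N$ segments from a point with $\mu=\mu_1$ to a point with $\mu=\mu_0$.*

*Proof.* Join the successive outputs of the predictor and the corrector by segments, beginning at the starting point, and stop when $\mu=\mu_0$. During a predictor step $\xi(\theta)$ moves monotonically along a ray. Hence the whole step lies in $\mathcal N(\frac12)\subset\mathcal B$.

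A corrector segment joins two points of $\mathcal N(\frac12)$, with vectors $\xi$ and $\xi'$, say. By (2), $\mu$ is constant on it. At the fraction $\theta$ of the segment, the Cauchy-Schwarz inequality gives $x_is_i/\mu\ge u_i^2$, where $u=(1-\theta)\sqrt\xi+\theta\sqrt{\xi'}$. Moreover,

$$\sum_i\Big(\frac{x_is_i}{\mu}-u_i^2\Big)=n-\|u\|^2=\theta(1-\theta)\big\|\sqrt\xi-\sqrt{\xi'}\big\|^2\le\tfrac18\|\xi-\xi'\|^2\le\tfrac18 .$$

Since $\frac12\le u_i^2\le\frac32$, this segment also lies in $\mathcal B$. □

## 3 A KM cube with one repeated inequality

For $m\ge2$ put

$$\rho=\frac{m}{2(m+1)},\qquad \delta=2^{-(m+1)},\qquad r=\frac{10m}{\delta^2}=40\,m\,2^{2m}.$$

With $y_0=0$, the KM cube $\mathcal K\subset[0,1]^m$ is defined by the $2m$ inequalities

$$\sigma_k:=y_k-\rho y_{k-1}\ge0,\qquad \bar\sigma_k:=1-y_k-\rho y_{k-1}\ge0\qquad(k=1,\dots,m).$$

On $\mathcal K$ we have $\sigma_k+\bar\sigma_k\ge1-2\rho>0$, so the vertices are obtained by making one inequality of each pair tight. We call $y_m$ the *height* of $y$. Define

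$$w(y)=2y_m-\sum_{k=1}^m\rho^{2(m-k)}\sigma_k,\qquad q(y)=\sum_{k=1}^m\rho^{2(m-k)}\sigma_k\bar\sigma_k .\tag{3}$$

The function $w$ is linear. The function $q$ is nonnegative on $\mathcal K$ and vanishes at the vertices. Our problem, in the dual form of (1), is

$$\begin{array}{ll}\max&-y_m\\ \text{s.t.}&y\in\mathcal K,\\ &w(y)\ge0\quad\text{repeated } r \text{ times}.\end{array}\tag{4}$$

It has $n=2m+r$ inequalities.

**Proposition 3.1.** *For all $y$,*

$$w(y)=2y_m-y_m^2-q(y).\tag{5}$$

*Consequently $0\le w\le1$ on $\mathcal K$, and the repeated inequality is redundant.*

*Proof.* We have $\sigma_k\bar\sigma_k=\sigma_k-(y_k^2-\rho^2y_{k-1}^2)$. Multiply by $\rho^{2(m-k)}$ and sum over $k$. The terms in parentheses telescope to $y_m^2$, which gives (5). At a vertex $v$ we get $w(v)=2v_m-v_m^2\in[0,1]$, and these bounds extend to $\mathcal K$ by linearity. □

Since $w$ is not constant, all inequalities of (4) are strict in the interior of $\mathcal K$. Since $\mathcal K$ is bounded, the primal problem is strictly feasible as well. Thus the central path exists.

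**Proposition 3.2.** *Let $M=2^{m-1}$. There are vertices of heights $0=a_1<a_2<\dots<a_M\le1-\delta$ with $a_{j+1}-a_j\ge\delta$ for all $j<M$.*

*Proof.* The vertices are given by $v_1\in\{0,1\}$ and $v_k\in\{\rho v_{k-1},\,1-\rho v_{k-1}\}$. The maps $t\mapsto\rho t$ and $t\mapsto1-\rho t$ send $[0,1]$ onto disjoint subintervals of $[0,1]$. By induction, the values of $v_m$ are the endpoints of $M$ disjoint closed subintervals of $[0,1]$, each of length

$$\rho^{m-1}=2^{1-m}\big(1+\tfrac1m\big)^{1-m}>\tfrac13\,2^{1-m}>\delta .$$

Take the left endpoints. □

## 4 The neighborhood of the central path in the cube

**Lemma 4.1.** *For problem (4), every point $(x,y,s)\in\mathcal B$ has the following properties.*

1. *If $y_m$ is the height of a vertex, then $q(y)<\delta^2$.*
2. *If $\mu\ge\delta$, then $y_m>1-\delta$.*
3. *If $\mu\le\delta/n$, then $y_m\le\delta$.*

*Proof.* For any vertex $v$, formula (2) gives

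$$\sum_{i=1}^n x_i\big(s_i(v)-s_i\big)=v_m-y_m.\tag{6}$$

Each of the $2m$ inequalities of the cube contributes at least $-x_is_i\ge-2\mu$ to this sum. Each of the $r$ copies contributes $x_i(w(v)-w(y))$, and its multiplier satisfies $x_i\ge x_iw(y)\ge\mu/2$. Therefore

$$r\big(w(v)-w(y)\big)\le8m+\frac{2(v_m-y_m)}{\mu}\qquad\text{whenever } w(v)\ge w(y).\tag{7}$$

The three claims come from three choices of $v$.

1. Take $v$ with $v_m=y_m$. By (5), $w(v)-w(y)=q(y)\ge0$. So (7) gives $q(y)\le8m/r<\delta^2$.

2. Take $v=(0,\dots,0,1)$ and let $d=1-y_m$. By (5), $w(v)-w(y)=d^2+q(y)\ge d^2$. If $d\ge\delta$, then (7) gives the contradiction
$$r\le\frac{8m}{d^2}+\frac2{d\mu}\le\frac{8m+2}{\delta^2}<r .$$

3. Take $v=0$. Then (6) gives $y_m=n\mu-x^Ts(0)\le n\mu\le\delta$. □

**Lemma 4.2.** *A line segment contained in $\mathcal B$ attains at most two of the heights $a_1,\dots,a_M$.*

*Proof.* Suppose it attains $a_i<a_j<a_l$, and parametrize it by the height $t=y_m$. Along the segment $w$ is affine in $t$. By (5), so is

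$$q(y)+(t-a_i)(t-a_l).$$

This function is nonnegative at $t=a_i$ and at $t=a_l$, hence also at $t=a_j$. There it gives $q(y)\ge(a_j-a_i)(a_l-a_j)\ge\delta^2$, contrary to part 1 of Lemma 4.1. □

## 5 The iteration-complexity lower bound

The next theorem contains Theorem 6.1 of [11]. Its example is a redundant KM cube with no additional blocks.

**Theorem 5.1.** *For $m\ge2$, consider problem (4), and let $\mu_1=\delta$ and $\mu_0=\delta/n$, so that $\frac{\mu_1}{\mu_0}=n=\Theta(m2^{2m})$. Every polygonal path in $\mathcal B$ from a point with $\mu\ge\mu_1$ to a point with $\mu\le\mu_0$ has at least $2^{m-2}$ segments. Hence the MTY algorithm with $\beta_0+\beta_1\le\frac12$ needs at least*

$$2^{m-3}\ \ge\ \frac1{52}\sqrt{\frac n{\log n}}$$

*predictor steps to reduce the barrier parameter from $\mu_1$ to $\mu_0$. In particular, for every $\epsilon>0$ there is an $m_0$ such that for all $m\ge m_0$ it needs at least $n^{\frac12-\epsilon}\log\frac{\mu_1}{\mu_0}$ predictor steps.*

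*Proof.* By Lemma 4.1, the path starts above height $1-\delta\ge a_M$ and ends at height at most $\delta\le a_2$. It therefore attains all of $a_2,\dots,a_M$. By Lemma 4.2, it has at least $\lceil(M-1)/2\rceil=2^{m-2}$ segments. Proposition 2.1 then gives at least $2^{m-3}$ predictor steps.

Since $n\le41m2^{2m}$ and $m\le\log n$, we have $2^m\ge\sqrt{n/(41\log n)}$, and $8\sqrt{41}<52$. Finally, $\log\frac{\mu_1}{\mu_0}=\log n$, and $52(\log n)^{3/2}\le n^\epsilon$ for large $m$. □

## 6 A lower bound of exact order in the plane

We now replace the cube by a polygon bounded by tangents of a parabola. This removes the logarithmic loss and allows the ratio $R=\mu_1/\mu_0$ to be prescribed.

Let $16\le R\le\exp(\sqrt n)$, which forces $n\ge8$. In this section put

$$h=\frac{13}{\sqrt n},\qquad k=\Big\lfloor\frac{\log R}{4h}\Big\rfloor,\qquad t_j=\exp(-jh),\qquad r=n-k-1 .$$

Since $k\le n/52$, we have $r\ge n/2$. Consider the following problem with $n$ inequalities in the variables $y=(t,z)$:

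$$\begin{array}{ll}\max&-z\\ \text{s.t.}&s_j:=z-2t_jt+t_j^2\ge0\quad(j=0,\dots,k),\\ &t\ge0\quad\text{repeated } r\text{ times}.\end{array}\tag{8}$$

Note that $s_j=(z-t^2)+(t-t_j)^2$. Let $x_j$ be the multiplier of $s_j$, and let $X$ be the sum of the multipliers of the $r$ copies. The primal equations are

$$\sum_{j=0}^kx_j=1,\qquad X=2\sum_{j=0}^kt_jx_j .$$

Both problems are clearly strictly feasible.

**Theorem 6.1.** *Let $16\le R\le\exp(\sqrt n)$, $\mu_1=8/n$ and $\mu_0=\mu_1/R$. For problem (8), every polygonal path in $\mathcal B$ from a point with $\mu\ge\mu_1$ to a point with $\mu\le\mu_0$ has at least $\frac1{52}\sqrt n\log R$ segments. Hence the MTY algorithm with $\beta_0+\beta_1\le\frac12$ needs at least $\frac1{104}\sqrt n\log\frac{\mu_1}{\mu_0}$ predictor steps to reduce the barrier parameter from $\mu_1$ to $\mu_0$.*

*Proof.* At a point of $\mathcal B$ we have $tX\ge r\mu/2\ge n\mu/4$, that is,

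$$\frac{n\mu}8\le\sum_{j=0}^k t\,t_jx_j.\tag{9}$$

The right-hand side is at most $t$, so the path starts with $t\ge1=t_0$.

If $t\ge t_k$, then $s_k>0$ gives $z>t_k^2$. By (2),

$$n\mu=z+\sum_{j=0}^kt_j^2x_j>2t_k^2\ge\frac2{\sqrt R}\ge\frac8R=n\mu_0 .$$

So the path ends with $t<t_k$, and $t$ attains all the values $t_0,\dots,t_k$.

Suppose that one segment attains two of these values. Then it attains two consecutive ones, $t_i$ and $t_{i+1}$. At these two points $z>t^2$, because $s_i>0$ and $s_{i+1}>0$. By convexity, $z>t^2$ also holds at the point of the segment with $t=\sqrt{t_it_{i+1}}$. There, for every $j$,

$$s_j\ge(t-t_j)^2=4t\,t_j\sinh^2\!\Big(\frac h2\big(j-i-\tfrac12\big)\Big)\ge t\,t_j\,h^2\big(j-i-\tfrac12\big)^2 .$$

Substituting $x_j\le2\mu/s_j$ in (9) yields

$$\frac n8\le\frac2{h^2}\sum_{l\in\mathbb Z}\frac1{(l-\frac12)^2}=\frac{2\pi^2}{169}\,n<\frac n8,$$

a contradiction. Thus the path has at least $k+1>\frac1{52}\sqrt n\log R$ segments, and Proposition 2.1 gives the last claim. □

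**Remark 6.2.** The curvature bound of [11] now follows from the iteration bound. Along the central path let $\kappa(\mu)=\|\mu\dot x\dot s\|^{1/2}$, and let $I=\int_{\mu_0}^{\mu_1}\kappa(\mu)\,d\mu/\mu$ be Sonnevend's curvature. For fixed, sufficiently small neighborhood parameters, Stoer and Zhao [15, Theorem 2.4] bound the number of iterations of their algorithm by $C_1I+C_2\log\frac{\mu_1}{\mu_0}+2$, where $C_1$ and $C_2$ depend only on those parameters. For large $n$, Theorems 5.1 and 6.1 therefore give $I=\Omega(\sqrt{n/\log n})$ for problem (4) and $I=\Omega(\sqrt n\log\frac{\mu_1}{\mu_0})$ for problem (8). The latter order is the largest possible, because $\kappa\le\sqrt n$ [14].

## 7 Conclusion and future work

One repeated redundant inequality on the KM cube suffices for the theorem of Mut and Terlaky. A problem in two variables shows that the classical bound for the MTY algorithm is tight up to a constant factor for every ratio $\frac{\mu_1}{\mu_0}$ between $16$ and $\exp(\sqrt n)$.

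Both proofs use an upper bound as well as a lower bound on the products $x_is_i$. They therefore do not cover long-step methods that require only $x_is_i\ge\gamma\mu$ for a constant $\gamma>0$. It would be interesting to know whether an equally simple example exists for those methods.
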